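# THE COS-SQUARE PRIOR: DILUTION OVER INFINITE FAMILIES AND THE JEFFREYS LIMIT

Claude

*Autonomous unpublished manuscript*

The cos-square transformation gives prior weights to a finite list of models, and duplicating one model leaves the weights of the others unchanged. We determine what happens when the list fills out a compact family with arbitrary redundancy, taking Hellinger affinities as correlations. If the cos-square criterion stays bounded, the model average has a limit that depends only on the family. Otherwise the possible limits of the weights are exactly the distributions on the set where the criterion is locally unbounded.

The main result concerns samples of size $n$. Suppose that a $d$-dimensional parameter ranges over a compact set, the root densities have more than $d/2$ continuous $L^2$ derivatives, the family has positive Fisher volume, and the lists have mesh $o(n^{-1/2})$. Then the weights converge to Jeffreys' prior, and the model average merges in total variation with the Jeffreys mixture and with the normalized maximum likelihood distribution. The family may be singular and non-identifiable, and for $d\ge2$ the number of derivatives cannot be reduced. Rissanen's formula for stochastic complexity follows for all such families. On a Sobolev ball of root densities on the $D$-dimensional torus, the prior exists exactly when the smoothness exceeds $D/2$, and its posterior then contracts at the minimax rate.

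*AMS subject classifications:* Primary 62F15; secondary 62B10, 62G20.

*Keywords and phrases:* Cos-square, dilution, Jeffreys prior, model averaging, singular models, stochastic complexity.

## 1. Introduction

Suppose prior weights are needed for a list of models that has been drawn, perhaps very unevenly, from an infinite family. Garthwaite, Critchley and Mubwandarikwa, cited below as GCM, represent the listed models by linearly independent unit vectors $x_1,\ldots,x_m$. They choose orthonormal $u_1,\ldots,u_m$ to maximize

$$
\phi=\sum_{i=1}^m\langle x_i,u_i\rangle^2 \tag{1}
$$

and give model $i$ the weight $\langle x_i,u_i\rangle^2/\phi$; see also Garthwaite and Mubwandarikwa (2010). These weights have the strong dilution property called for by George (1999): when a model is duplicated, its weight is shared among the copies and no other weight changes.

That property concerns a fixed number of copies converging to one vector. The purpose of dilution is broader. A prior should reflect the family of models, and not the way in which its members were listed. This raises two questions. Do cos-square weights forget the list as it fills out the family? If so, which prior do they produce?

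For compact families the first question has a complete answer. When the maximum of (1) is bounded over all lists, the weights approach a *cos-square prior* defined by the family alone. When it is unbounded, the weights can be steered to any distribution on the set where it is locally unbounded.

For the second question we represent a model by the square root of its density for a sample of size $n$. For a sufficiently smooth compact parametric family of positive Fisher volume, and lists of mesh $o(n^{-1/2})$, the weights converge to Jeffreys' prior. No bound is placed on the length of the lists or on their clustering, and the family may be singular. Moreover, the maximum of (1) is asymptotic to the integral of the maximized likelihood. Thus the scheme of GCM is a finite-sample form of Jeffreys' rule that needs only the pairwise affinities between models. It also has guarantees at every point of the family that Jeffreys' prior can lack, and it exists on many infinite-dimensional families.

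Section 2 constructs the prior and answers the first question. Section 3 states the Jeffreys limit, which is proved in an appendix. Section 4 gives applications to objective priors, stochastic complexity and density estimation, and compares the results with earlier work.

## 2. The prior

Vectors lie in a real separable Hilbert space, and all sets of vectors are relatively compact. We write $xx'$ for the operator $u\mapsto\langle x,u\rangle x$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a finite measure $\mu$ and a set $A$, put

$$
M_\mu=\int xx'\,\mu(dx),\qquad \phi(A)=\sup_\mu\big(\operatorname{tr}M_\mu^{1/2}\big)^2, \tag{2}
$$

where the supremum is over finitely supported probability measures on $A$.

This extends (1). If $X=(x_1,\ldots,x_m)$, $\mu\{x_i\}=c_i^2$ and $C=\operatorname{diag}(c_i)$, then Theorem 1 of GCM gives

$$
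\max_u\sum_i c_i\langle x_i,u_i\rangle=\operatorname{tr}(CX'XC)^{1/2}=\operatorname{tr}M_\mu^{1/2}.
$$

Maximizing over non-negative unit vectors $c$, by the Cauchy–Schwarz inequality, recovers their criterion and their weights. The middle expression is continuous in the inner products, so $\phi(A)=\phi(\bar A)$.

When $A$ is compact and $\phi(A)<\infty$, a *cos-square prior* on $A$ is a Borel probability measure with $(\operatorname{tr}M_\mu^{1/2})^2=\phi(A)$. A *list* is a finite set, and its cos-square priors are its *cos-square weights*. Linear independence is not required. If there are several maximizers, our results hold for any choice among them. Lists $S_k\subset A$ *fill out* $A$ if $\sup_{x\in A}\operatorname{dist}(x,S_k)\to0$.

A *majorant* of $A$ is a positive trace-class operator $Y$ with $xx'\preceq Y$ for all $x\in A$. If $Y=\sum y_ke_ke_k'$ with orthonormal $e_k$ and $y_k>0$, this says that $A$ lies in the ellipsoid $\{\sum\xi_ke_k:\sum\xi_k^2/y_k\le1\}$.

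For finite sets, the duality in the next theorem is known from quantum detection [Belavkin (1975), Yuen, Kennedy and Lax (1975)] and is a case of the equivalence theorem of Kiefer (1974). We need it for compact sets and with a remainder term.

**Theorem 1.** *Let $A$ be compact and contain a non-zero vector.*

(i) *If $Y$ is a majorant of $A$ with trace $\tau$, then every probability measure $\mu$ on $A$ satisfies*

$$
\big\|M_\mu^{1/2}-\tau^{-1/2}Y\big\|_1^2\le2\tau^{1/2}\big(\tau^{1/2}-\operatorname{tr}M_\mu^{1/2}\big). \tag{3}
$$

*In particular, $\phi(A)\le\tau$.*

(ii) *If $\phi(A)<\infty$, then a cos-square prior exists. All such priors have the same operator $M=M_\mu$, and $\phi(A)^{1/2}M^{1/2}$ is a majorant of $A$ with trace $\phi(A)$.*

**Proof.** Put $w_k=\tau^{-1/2}y_k$ and $R=M_\mu^{1/2}-\tau^{-1/2}Y$. Both terms of $R$ vanish on the orthogonal complement of the $e_k$. We have

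$$
\|Re_k\|^2/w_k=\langle e_k,M_\mu e_k\rangle/w_k-2\langle e_k,M_\mu^{1/2}e_k\rangle+w_k .
$$

By the ellipsoid condition, these terms sum to at most $2\tau^{1/2}-2\operatorname{tr}M_\mu^{1/2}$. Since $\|R\|_1\le\sum\|Re_k\|$ and $\sum w_k=\tau^{1/2}$, the Cauchy–Schwarz inequality gives (3).

For (ii), write $\phi=\phi(A)$. First let $A$ be finite and let $M$ come from a maximizing $\mu$. For $x\in A$ and $t\geq0$,

$$
\operatorname{tr}(M+txx')^{1/2}\le\{(1+t)\phi\}^{1/2},
$$

with equality at $t=0$. For $t>0$ the left side has derivative $\frac12\langle x,(M+txx')^{-1/2}x\rangle$, the inverse being taken on the range. As $t\downarrow0$ this tends to infinity unless $x$ is in the range of $M$. Hence $x$ is in that range and $\langle x,M^{-1/2}x\rangle\le\phi^{1/2}$. Equivalently, $xx'\preceq\phi^{1/2}M^{1/2}$.

In general, take lists $S_k$ that fill out $A$, with cos-square weights $\mu_k$. Moving the atoms of a measure in (2) to nearby points of $S_k$ shows that $\phi(S_k)\to\phi$. Suppose $\mu_k\to\mu$ weakly along a subsequence. The map $x\mapsto xx'$ is continuous in trace norm on the compact set $A$, so $M_{\mu_k}\to M_\mu$ in trace norm, and the square roots converge in operator norm.

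By the finite case, $xx'\preceq\phi^{1/2}M_\mu^{1/2}$ for every $x\in A$. Fatou's lemma gives $\operatorname{tr}M_\mu^{1/2}\le\phi^{1/2}$, and (i) then gives the reverse inequality. Thus $\mu$ is a cos-square prior. Applying (3) with this majorant shows that every other cos-square prior has the same operator. $\square$

So $\phi(A)$ is the least trace of a majorant, and is infinite if there is none. In particular, $\phi(A)$ is at most $\sum_{x\in A}\|x\|^2$, and at most $\dim(\operatorname{span}A)\sup_A\|x\|^2$. The majorants $Y_A+Y_B$ and $Y_A/t+Y_B/(1-t)$, for $0<t<1$, give

$$
\phi(A\cup B)\le\phi(A)+\phi(B),\qquad \phi(A+B)^{1/2}\le\phi(A)^{1/2}+\phi(B)^{1/2}, \tag{4}
$$

where $A+B=\{a+b:a\in A,\ b\in B\}$.

The triangle inequality for the trace norm of the row $(M^{1/2},N^{1/2})$ gives $\operatorname{tr}(M+N)^{1/2}\le\operatorname{tr}M^{1/2}+\operatorname{tr}N^{1/2}$. Hence, if $\mu$ is carried by finitely many disjoint Borel sets $A_i$ with finite $\phi(A_i)$,

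$$
\operatorname{tr}M_\mu^{1/2}\le\sum_i\{\mu(A_i)\phi(A_i)\}^{1/2}. \tag{5}
$$

Apply this to $B$ and $A\setminus B$, and use $1-(1-t)^{1/2}\ge t/2$. Every cos-square prior on $A$ is seen to satisfy

$$
\mu(B)\le4\phi(B)/\phi(A). \tag{6}
$$

**Theorem 2.** *Let $T$ be a compact set of unit vectors.*

(i) *Suppose $\phi(T)<\infty$, and let $\mu_k$ be cos-square weights of any lists that fill out $T$. Then every weak limit point of $(\mu_k)$ is a cos-square prior on $T$, and $M_{\mu_k}$ converges in trace norm to an operator that depends only on $T$.*

(ii) *Suppose $\phi(T)=\infty$. Let $T_\infty$ consist of the points all of whose neighbourhoods $O$ in $T$ have $\phi(O)=\infty$. Then $T_\infty$ is non-empty and compact. A probability measure is the weak limit of the cos-square weights of some lists that fill out $T$ if and only if it is supported on $T_\infty$. The lists may be taken to be increasing.*

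**Proof.** Part (i) was shown in proving Theorem 1. In (ii), $T_\infty$ is closed, and it is non-empty by (4) and compactness. If $S_k$ fill out $T$, then $\phi(S_k)\to\infty$. By (6), an open set with finite $\phi$ has weight tending to zero, so every limit is supported on $T_\infty$.

For the converse, fix distinct $t_1,\ldots,t_l\in T_\infty$, positive $w_1,\ldots,w_l$ with sum 1, a list $N\subset T$ and a number $\Lambda$. We choose lists $A_1,\ldots,A_l$ in turn. Let $P_i$ project onto the span of $A_1\cup\cdots\cup A_{i-1}$, and put $Q_i=I-P_i$. Let $O_i$ be a ball in $T$ about $t_i$ whose radius $\delta_i$ satisfies $\delta_i^2\operatorname{rank}P_i\le1$. The balls can be disjoint and as small as we wish.

By (4), $\phi(P_iO_i)\le4$, and therefore $\phi(Q_iO_i)=\infty$. Adding one vector raises $\phi$ by at most 1, so there is a list $A_i\subset O_i$ with

$$
w_i\Lambda\le\phi(Q_iA_i)\le w_i\Lambda+1 .
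$$

Put $S=N\cup A_1\cup\cdots\cup A_l$. The spans of the sets $Q_iA_i$ are mutually orthogonal, and compressing a majorant of $S$ to the $i$th span gives a majorant of $Q_iA_i$. Hence $\phi(S)\ge\Lambda$. If $\mu$ gives cos-square weights to $S$, then (4) and (5) yield

$$
\Lambda^{1/2}\le|N|^{1/2}+\sum_i\mu(A_i)^{1/2}\big\{(w_i\Lambda+1)^{1/2}+2\big\}.
$$

As $\Lambda\to\infty$ this forces $\sum_i\{w_i\mu(A_i)\}^{1/2}\to1$, and so $\mu(A_i)\to w_i$. Finitely supported measures are weakly dense among the probability measures on $T_\infty$. At stage $k$, take $N$ to contain the previous list and a $1/k$-net of $T$. This gives the required sequence. $\square$

**Remarks on the prior**

1. From now on, a model with density $f_x$ is represented by $x=f_x^{1/2}$ in a separable space $L^2(\lambda)$, with $\lambda$ $\sigma$-finite. Inner products are Hellinger affinities, and $\|x-\tilde x\|$ is the Hellinger distance. We use jointly measurable versions of the densities.

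2. For $n$ independent observations the vector is $x^{\otimes n}$ and the density is written $f_x^n$. The quantities in (2) for these vectors are denoted by $M_{\mu,n}$ and $\phi_n(A)$, and the maximizers are the cos-square priors *for sample size $n$*. For a list, one simply raises each affinity to the power $n$. Taking the partial trace of a majorant shows that $\phi_1\le\phi_n$.

3. The model average $f_\mu^n=\int f_x^n\,\mu(dx)$ satisfies $\int g f_\mu^n=\operatorname{tr}(gM_{\mu,n})$ for bounded functions $g$, acting by multiplication. Hence

$$
\int|f_\mu^n-f_\nu^n|\le\|M_{\mu,n}-M_{\nu,n}\|_1. \tag{7}
$$

Thus in Theorem 2(i) the model averages always converge in total variation. If mixtures over $T$ are identifiable, the prior is unique and the weights converge too.

4. Let $q_n$ be the essential supremum of the densities $f_x^n$, $x\in T$, and put $Z_n=\int q_n$. For likelihoods that are continuous on $T$, $q_n$ is the maximized likelihood. When $Z_n<\infty$, $q_n/Z_n$ is the normalized maximum likelihood density of Shtarkov (1987). If $\sum y_ke_ke_k'$ majorizes the vectors $x^{\otimes n}$, the Cauchy–Schwarz inequality gives $f_x^n\le\sum y_ke_k^2$ almost everywhere. Therefore

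$$
Z_n\le\phi_n(T). \tag{8}
$$

## 3. The Jeffreys limit

Let $T=\{x_\theta:\theta\in\Theta\}$ be a family of root densities that satisfies the following condition.

**(S)** The set $\Theta\subset\mathbb R^d$ is compact. For some integer $s>d/2$, the map $\theta\mapsto x_\theta$ extends to an $s$ times continuously differentiable map from an open neighbourhood of $\Theta$ into $L^2(\lambda)$.

Dividing by the norm, we take the extension to consist of unit vectors. The Fisher information $F(\theta)$ has entries $4\langle\partial_ax_\theta,\partial_bx_\theta\rangle$, and we put $j=(\det F)^{1/2}$. The map need not be one-to-one, $F$ may be singular, and nothing is assumed about the boundary of $\Theta$.

Let vol be $d$-dimensional Hausdorff measure on $T$ for the metric $2\|x-\tilde x\|$. The area formula [Kirchheim (1994)] states that, for Borel $B\subset\Theta$,

$$
\int_Bj(\theta)\,d\theta=\int_T\#\{\theta\in B:x_\theta=x\}\operatorname{vol}(dx). \tag{9}
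$$

We call $V=\operatorname{vol}(T)$ the *Fisher volume* and, when $V>0$, call $J=\operatorname{vol}/V$ *Jeffreys' prior*. This is the usual prior for an identifiable family, and in general it counts each distribution once. The condition $V>0$ says that $F$ is non-singular on a subset of $\Theta$ of positive Lebesgue measure. The following theorem is proved in the appendix.

**Theorem 3.** *Assume (S) and $V>0$. Let $S_n$ be finite or compact subsets of $T$ such that $n^{1/2}\operatorname{dist}(x,S_n)\to0$ in $J$-probability. Let $\mu_n$ be a cos-square prior on $S_n$ for sample size $n$. Then, as $n\to\infty$,*

(i) *$\phi_n(S_n)$, $\phi_n(T)$ and $Z_n$ are each asymptotic to $(n/2\pi)^{d/2}V$;*

(ii) *$\mu_n\to J$ weakly; and*

(iii) *$\|M_{\mu_n,n}-M_{J,n}\|_1\to0$, and the $L^1$ distances between the three densities $f^n_{\mu_n}$, $f^n_J$ and $q_n/Z_n$ tend to zero.*

The choice $S_n=T$ is allowed. Any number of further models from $T$ may be added to the lists, in any positions, without affecting the conclusions.

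Weak convergence alone would permit the weights to oscillate on the scale $n^{-1/2}$, which is the scale that determines a marginal likelihood. Part (iii) shows that the ratio of the cos-square and Jeffreys marginal likelihoods tends to 1 in probability under either mixture. We do not claim this under every fixed member of $T$. Bounds that hold for every member are given in Theorem 4.

The smoothness condition is sharp. Let $1\le s\le d/2$. Take $g\ge0$ with compact support and $\int g^2=1$, smooth away from the origin and proportional to $\log\log(1/|y|)$ near it. Its derivatives of order $l\ge1$ are $O(|y|^{-l}/\log(1/|y|))$ there, so they are square integrable for $l\le s$. The location family $x_\theta=g(\cdot-\theta)$, $\theta\in[0,1]^d$, is thus $s$ times continuously differentiable. It is identifiable and has constant non-singular information. However, the supremum of its densities over any ball of parameters is infinite on that ball. By (8) and Remark 2, $T_\infty=T$ for every $n$. Theorem 2(ii) then provides arbitrarily fine lists whose weights converge to any prescribed distribution on $T$.

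Some condition on the mesh is also needed. Assume (S), and suppose the least distance between listed models is of larger order than $(\log n/n)^{1/2}$. The list has $O(n^{d/2})$ members, so its matrix of affinities for sample size $n$ differs from the identity by $o(1)$ in operator norm. Then $\operatorname{tr}M_{\mu,n}^{1/2}=\{1+o(1)\}\sum\mu\{x_i\}^{1/2}$ uniformly in $\mu$. The weights therefore approach equal weights in total variation, however uneven the list.

## 4. Applications

### 4.1. Objective priors and model averaging

Jeffreys' prior has been obtained as a limit in several ways. For regular families it is asymptotically least favourable under entropy risk [Clarke and Barron (1994)], and priors that maximize mutual information converge to it [Scholl (1998)]. It also arises from counting well-separated distributions [Balasubramanian (1997), Ghosal, Ghosh and Ramamoorthi (1997)]. Closer to our setting, Leinster and Roff (2021) show that measures of maximum diversity on a compact Euclidean set of positive volume tend to normalized Lebesgue measure as the scale grows. Other constructions that compensate for redundancy, or select a measure from distances alone, are given by George (2010), Berriaud and Wattenhofer (2025), Berriaud, Wangsutthitham and Wattenhofer (2026) and Ishiki (2026).

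Theorem 3 applies to arbitrarily redundant lists and singular families, and it reaches the marginal likelihood. Its assertions about $\phi_n$ and weak convergence use only inner products. They therefore hold for any family of unit vectors with non-negative correlations that satisfies (S) and $V>0$, including vectors of standardized predictions as used by GCM.

The prior also has finite-sample guarantees that need no parametrization.

**Theorem 4.** *Let $T$ be a compact family of root densities with $\phi_n=\phi_n(T)<\infty$, and let $\mu$ be a cos-square prior on $T$ for sample size $n$. For every $x\in T$, with $E_x$ denoting expectation under $f_x^n$,*

(i) *$E_x(f_x^n/f_\mu^n)^{1/2}\le\phi_n^{1/2}$, and hence $E_x\log(f_x^n/f_\mu^n)\le\log\phi_n$;*

(ii) *for every $\varepsilon>0$,*

$$
E_x\,\mu\big(\{\tilde x:\|\tilde x-x\|\ge\varepsilon\}\mid\text{data}\big)\le\big(\phi_n^3e^{-n\varepsilon^2}\big)^{1/7}.
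$$

**Proof.** Part (i) combines Theorem 1 with a case of the monotonicity of quantum Rényi divergence [Petz (1986)], which we verify directly. Put $z=x^{\otimes n}$, $f=f_x^n$, $\bar f=f_\mu^n$ and $M=M_{\mu,n}$. For a bounded function $g$,

$$
\langle gz,Mgz\rangle=\int\langle z,g\tilde x^{\otimes n}\rangle^2\mu(d\tilde x)\le\int g^2\bar f .
$$

For $t>0$ take $g=f/(\bar f+t^2f)$, with $g=0$ where $f=0$. Then

$$
\langle z,(M+t^2)^{-1}z\rangle\ge2\langle z,gz\rangle-\langle gz,(M+t^2)gz\rangle\ge\int\frac{f^2}{\bar f+t^2f}.
$$

Integrate over $t>0$ and multiply by $2/\pi$. The right side becomes $\int f^{3/2}\bar f^{-1/2}$. The left side becomes the quadratic form $\langle z,M^{-1/2}z\rangle$, which is at most $\phi_n^{1/2}$ by Theorem 1(ii). Jensen's inequality completes (i).

Let $B$ be the set in (ii), let $\Pi$ be its posterior probability, and put $W=\int_B(f^n_{\tilde x}/f)^{1/2}\mu(d\tilde x)$. Affinities between $x$ and $B$ are at most $1-\varepsilon^2/2$, so $E_xW\le e^{-n\varepsilon^2/2}$. Since $f^n_{\tilde x}\le(q_nf^n_{\tilde x})^{1/2}$,

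$$
\Pi\le\Pi^{2/7}\le(q_n/f)^{1/7}\,W^{2/7}\,\big\{(f/\bar f)^{1/2}\big\}^{4/7}.
$$

Hölder's inequality, (8) and part (i) give (ii). $\square$

Under (S) with $V>0$, the entropy risk of the cos-square prior on $T$ is therefore at most

$$
\tfrac d2\log(n/2\pi)+\log V+o(1),
$$

uniformly over $T$, including boundary and singular points. Jeffreys' prior need not achieve even the leading term. Take the bivariate normal location family with identity covariance and $\Theta=\{0\le\theta_1\le1,\ 0\le\theta_2\le\theta_1^2\}$. At $\theta=0$, with $\Delta$ standard normal,

$$
f_J^n/f_0^n=\int e^{\sqrt n\,\Delta'\theta-n|\theta|^2/2}J(d\theta)\le e^{|\Delta|^2}\int e^{-n|\theta|^2/4}J(d\theta)\le Ce^{|\Delta|^2}n^{-3/2}.
$$

Its entropy risk there is at least $\frac32\log n-O(1)$, against at most $\log n+O(1)$ for the cos-square prior.

There is also a caution for model averaging. By (6) and Theorem 3, a subfamily that satisfies (S) in a lower dimension $d'$, with positive $d'$-dimensional volume, receives weight $O(n^{-(d-d')/2})$. A preference for small models must therefore be supplied separately.

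### 4.2. Stochastic complexity

The minimax regret of coding or sequential prediction with the family $T$ is $\log Z_n$. Rissanen (1996) derived the expansion

$$
\log Z_n=\frac d2\log\frac n{2\pi}+\log V+o(1). \tag{10}
$$

His proof, and the treatment of general smooth families by Takeuchi and Barron (2024), assume non-singular information together with conditions on the likelihood or its maximizer.

Theorem 3(i) proves (10) under (S) and $V>0$ alone. For example, it covers mixtures of $k$ unit-variance normal distributions, with means in a non-degenerate compact interval and proportions at least some $\epsilon\in(0,1/k)$. There $d=2k-1$, and $V=(k!)^{-1}\int j$ because of relabelling. The information is singular wherever two means coincide. Singularities can change the leading term of a Bayesian marginal likelihood [Watanabe (2009)], but by (10) they do not change even the constant term of the minimax regret.

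The link with orthogonalization is direct. Given a list, restrict each $x_i^{\otimes n}$ to the region where model $i$ has the largest likelihood, breaking ties by index, and normalize the non-zero results. These vectors are orthonormal, and at them the criterion (1) equals $\int\max_if^n_{x_i}$. The supremum of this integral over lists is $Z_n$. So $Z_n\sim\phi_n(T)$ says that, for sufficiently fine lists, maximum likelihood gives an asymptotically optimal cos-square orthogonalization.

### 4.3. Nonparametric families

Jeffreys' rule has no direct meaning in infinite dimensions, where default priors have instead been built from nets chosen for the purpose [Ghosal, Ghosh and van der Vaart (2000)]. The cos-square prior needs no choice of net or resolution. The bound (11) below resembles results of Mourtada (2023) for the regret over Gaussian location ellipsoids.

**Theorem 5.** (i) *Suppose a compact family $T$ of root densities has a majorant with eigenvalues $y_k$. Then, for every $u>0$,*

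$$
\log\phi_n(T)\le nu+\sum_k\log(1+y_k/u). \tag{11}
$$

*Hence, if cos-square priors on $T$ exist for one sample size, they exist for all, and their posteriors are consistent in Hellinger distance uniformly over $T$.*

(ii) *For $\alpha,R>0$, let $T$ consist of the root densities on the $D$-dimensional torus with $\sum_{k\in\mathbb Z^D}|k|^{2\alpha}|\hat x(k)|^2\le R^2$. If $\alpha>D/2$, cos-square priors exist and their posteriors contract at the rate $n^{-\alpha/(2\alpha+D)}$, uniformly over $T$. If $\alpha\le D/2$, then for each $n$ every distribution on $T$ is a limit of the cos-square weights of lists that fill out $T$.*

**Proof.** Let $B$ have the same eigenvectors as the majorant, with eigenvalues $b_k=y_k/(y_k+u)$. If $x=\sum\xi_ke_k\in T$, then $\sum\xi_k^2/b_k\le1+u$. So $x=(1+u)^{1/2}B^{1/2}v$ with $\|v\|\le1$. The restriction of $(1+u)^nB^{\otimes n}$ to symmetric tensors therefore majorizes the vectors $x^{\otimes n}$. Its trace is

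$$
(1+u)^n\sum_{k_1\le\cdots\le k_n}b_{k_1}\cdots b_{k_n}\le(1+u)^n\prod_k(1-b_k)^{-1},
$$

which gives (11). Thus $\log\phi_n=o(n)$, and the rest of (i) follows from $\phi_1\le\phi_n$ and Theorem 4(ii).

In (ii), $T$ is compact. If $\alpha>D/2$, we may take $y_k=(1+R^2)/(1+|k|^{2\alpha})$, and the sum in (11) is $O(u^{-D/(2\alpha)})$ as $u\to0$. Choosing $u=n^{-2\alpha/(2\alpha+D)}$ gives $\log\phi_n=O(n^{D/(2\alpha+D)})$. Theorem 4(ii) then gives the rate.

Now let $\alpha\le D/2$. For $x\in T$ and $t>0$, the vector $x_t=(x+t)/\|x+t\|$ is bounded away from zero and satisfies the Sobolev constraint strictly. Put $e_k(y)=\sqrt2\cos(2\pi k'y)$, with one $k$ from each pair $\pm k\ne0$. For small $\delta$, the vectors $x_t+\delta|k|^{-\alpha}e_k$, once normalized, lie in $T$ and within $2\delta$ of $x_t$.

If this neighbourhood had finite $\phi$, then by (4) so would the set of vectors $\delta|k|^{-\alpha}e_k$. These are orthogonal and their squared lengths have an infinite sum, so they have no majorant. Hence $x_t\in T_\infty$, and letting $t\to0$ gives $T_\infty=T$. Now apply $\phi_1\le\phi_n$ and Theorem 2(ii). $\square$

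The rate in (ii) is minimax. The members of $T$ that are uniformly close to 1 already have Hellinger entropy of order $\varepsilon^{-D/\alpha}$, and the lower bound of Yang and Barron (1999) applies to them. The upper bound has no logarithmic factor and does not require the densities to be bounded away from zero.

## APPENDIX A: PROOF OF THEOREM 3

Put $\kappa_n=(n/2\pi)^{d/2}$ and $r(\theta,\tilde\theta)=\langle x_\theta,x_{\tilde\theta}\rangle$. For a set $K$ of parameters, $x(K)$ is its image and $\phi_n(K)$ means $\phi_n(x(K))$. Fix a compact neighbourhood $\Theta'$ of $\Theta$ inside the open set in (S). Cubes are closed and parallel to the axes. The general plan of local comparison and covering follows work on minimal energy configurations [Hardin and Saff (2005)].

Since $r=1-\frac12\|x_\theta-x_{\tilde\theta}\|^2$, continuous differentiability gives

$$
r(\theta+h/\sqrt n,\ \theta+\tilde h/\sqrt n)^n\to\exp\{-(h-\tilde h)'F(\theta)(h-\tilde h)/8\}, \tag{12}
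$$

uniformly for $\theta\in\Theta'$ and bounded $h,\tilde h$.

Let $\Theta_0=\{\theta\in\Theta:j(\theta)=0\}$. By (9), $J(x(\Theta_0))=0$, and the image of Lebesgue measure on $\Theta\setminus\Theta_0$ is absolutely continuous with respect to $J$.

Call a compact set $K\subset\Theta\setminus\Theta_0$ *regular* if $x$ is one-to-one on it and $V_K=\int_Kj>0$. Then $V_K=\operatorname{vol}(x(K))\le V$. Both $x$ and its derivative are injective on $K$, so compactness gives a constant $c=c(K)>0$ with

$$
0\le r(\theta,\tilde\theta)\le e^{-c|\theta-\tilde\theta|^2}\qquad(\theta,\tilde\theta\in K). \tag{13}
$$

There are regular sets with $V_K$ arbitrarily close to $V$. To see this, write $\Theta\setminus\Theta_0$ as a countable union of compact sets on each of which $x$ is one-to-one. Remove from each set the points whose images occur in an earlier one. What remains is a Borel set $B$ that is mapped one-to-one onto $x(\Theta\setminus\Theta_0)$, so $\int_Bj=V$. Now take compact subsets of $B$.

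**Proposition 1.** *There is a constant $C$ such that, for all $n,k\ge1$ and every cube $Q\subset\Theta'$ of side $n^{-1/2}$, we have $\phi_n(Q)\le C$ and*

$$
\phi\big(\{x_\theta^{\otimes n}-x_{\tilde\theta}^{\otimes n}:\ \theta,\tilde\theta\in Q,\ |\theta-\tilde\theta|_\infty\le k^{-1}n^{-1/2}\}\big)\le C/k .
$$

**Proof.** Let $\theta_0$ be the lowest corner of $Q$, and put $z(h)=x_{\theta_0+h/\sqrt n}^{\otimes n}$ for $h\in[0,1]^d$. For $|\beta|\le s$, the number $\|\partial^\beta z(h)\|^2$ is the value at $\tilde h=h$ of

$$
\partial_h^\beta\partial_{\tilde h}^\beta\exp\{n\log r(\theta_0+h/\sqrt n,\ \theta_0+\tilde h/\sqrt n)\}.
$$

At $\tilde h=h$ the exponent and its first derivatives vanish, because the vectors have unit length. Its derivatives of total order $l\ge2$, with at most $s$ in each argument, are $O(n^{1-l/2})$ there. Hence $\|\partial^\beta z(h)\|$ is uniformly bounded, and so is the trace of

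$$
Y=\sum_{|\beta|\le s}\int_{[0,1]^d}(\partial^\beta z)(\partial^\beta z)'\,dh .
$$

For any vector $u$, $\langle u,Yu\rangle$ is the squared $H^s$ norm of the scalar function $\langle z(\cdot),u\rangle$. Since $s-d/2\ge1/2$, Sobolev's embedding theorem gives

$$
\langle z(h),u\rangle^2\le C\langle u,Yu\rangle,\qquad\langle z(h)-z(\tilde h),u\rangle^2\le C|h-\tilde h|_\infty\langle u,Yu\rangle .
$$

So $CY$ and $CY/k$ are majorants of the two sets. $\square$

**Proposition 2.** *For every compact $K\subset\Theta$, $\limsup\phi_n(K)/\kappa_n\le\int_Kj$.*

**Proof.** Let $\gamma_v$ be the square root of the $N(v,I_d)$ density, so that $\langle\gamma_v,\gamma_{\tilde v}\rangle=e^{-|v-\tilde v|^2/8}$. The Fourier transform of $\gamma_0$ is positive, and the Cauchy–Schwarz inequality on the Fourier side gives

$$
\langle\gamma_v,u\rangle^2\le\gamma_0(0)\langle u,\gamma_0*u\rangle .
$$

Thus $\gamma_v\gamma_v'\preceq Y_0$ for all $v$, where $Y_0$ is the positive operator with kernel $\gamma_0(0)\gamma_0(y-\tilde y)$. On the diagonal this kernel equals $(2\pi)^{-d/2}$.

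Fix $\theta\in\Theta'$, an integer $L$ and $R>0$. Let $P=F(\theta)^{1/2}[0,L]^d$, and let $B$ be the $R$-neighbourhood of $P$. The volume of $B$ is at most $L^dj(\theta)+C_RL^{d-1}$. The operator $1_BY_01_B$ majorizes the vectors $1_B\gamma_v$, and its trace is $(2\pi)^{-d/2}$ times that volume.

On $[0,L]^d$, the map $h\mapsto(1-1_B)\gamma_{F(\theta)^{1/2}h}$ and its derivatives up to order $s$ tend to zero uniformly as $R\to\infty$. Apply the Sobolev argument of Proposition 1 to it on each unit cube. By (4),

$$
\phi(\{\gamma_v:v\in P\})^{1/2}\le\{(2\pi)^{-d/2}(L^dj(\theta)+C_RL^{d-1})\}^{1/2}+\eta_RL^{d/2},
$$

where $\eta_R\to0$, and neither $\eta_R$ nor $C_R$ depends on $L$ or $\theta$.

Now let $Q=\theta+n^{-1/2}[0,L]^d\subset\Theta'$, and consider the grid in $Q$ of spacing $k^{-1}n^{-1/2}$. By (4) and Proposition 1, $\phi_n(Q)^{1/2}$ exceeds the corresponding value for the grid by at most $(CL^d/k)^{1/2}$. The grid has a fixed number of points. By (12), their inner products converge, uniformly in $\theta$, to those of vectors $\gamma_v$ with $v\in P$.

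Given $\varepsilon>0$, choose $k$ and $R$ large, and then $L$ large. For all large $n$ and all such cubes,

$$
\phi_n(Q)\le(2\pi)^{-d/2}L^d\{j(\theta)+\varepsilon\}=\kappa_n\operatorname{Leb}(Q)\{j(\theta)+\varepsilon\}.
$$

Sum over the cubes of a tiling that meet $K$. Since $K$ is compact and $j$ is continuous, the sum of $\operatorname{Leb}(Q)\{j(\theta)+\varepsilon\}$ tends to $\int_K(j+\varepsilon)$. Let $\varepsilon\to0$. $\square$

The next proposition is the form of dilution that we need. It deals both with redundancy in the list and with lack of identifiability.

**Proposition 3.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large $n$. If $A\subset T$ is compact and $J\{x:\operatorname{dist}(x,A)>\eta n^{-1/2}\}\le\eta$, then*

$$
\phi_n(T)^{1/2}\le\phi_n(A)^{1/2}+\varepsilon\kappa_n^{1/2}.
$$

**Proof.** Put $A^+=A\cup x(\Theta_0)$. Proposition 2 gives $\phi_n(A^+)\le\phi_n(A)+o(\kappa_n)$. Let

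$$
G=\{\theta\in\Theta:\operatorname{dist}(x_\theta,A^+)\le\eta n^{-1/2}\}.
$$

By absolute continuity, $\operatorname{Leb}(\Theta\setminus G)\le\delta(\eta)$, where $\delta(\eta)\to0$ as $\eta\to0$, independently of $A$ and $n$.

Tile $\mathbb R^d$ by cubes of side $n^{-1/2}$ and keep the $O(\kappa_n)$ cubes that meet $\Theta$. Their union has measure $\operatorname{Leb}(\Theta)+o(1)$. Divide each into $k^d$ equal subcubes, and call a cube *good* if all its subcubes meet $G$. Every other cube contains a subcube that misses $G$, so there are at most $k^dn^{d/2}\{\delta(\eta)+o(1)\}$ of them. By Proposition 1, their union has $\phi_n$ at most $Ck^d\kappa_n\{\delta(\eta)+o(1)\}$.

In each subcube of a good cube, choose $\tilde\theta\in G$ and then $a\in A^+$ with $\|x_{\tilde\theta}-a\|\le\eta n^{-1/2}$. For $\theta$ in that subcube,

$$
x_\theta^{\otimes n}=a^{\otimes n}+\big(x_{\tilde\theta}^{\otimes n}-a^{\otimes n}\big)+\big(x_\theta^{\otimes n}-x_{\tilde\theta}^{\otimes n}\big).
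$$

The middle term takes at most $Ck^d\kappa_n$ values. Each has length at most $\eta$, since $1-t^n\le n(1-t)$ on $[0,1]$. By Proposition 1, the set of last terms has $\phi$ at most $C\kappa_n/k$. Hence (4) gives

$$
\phi_n(T)^{1/2}\le\phi_n(A)^{1/2}+C\kappa_n^{1/2}\big\{k^{-1/2}+k^{d/2}\eta+k^{d/2}\delta(\eta)^{1/2}+o(1)\big\}.
$$

Choose $k$ large and then $\eta$ small. $\square$

For regular $K$, let $J_K$ be $J$ conditioned on $x(K)$. Let $\nu_n$ be the measure $\kappa_nj(\theta)\,d\theta$ on $K$, whose image in $T$ is $\kappa_nV_KJ_K$.

**Proposition 4.** *If $K$ is regular, then*

$$
\|M_{J_K,n}\|\le\frac{2^d+o(1)}{\kappa_nV_K},\qquad\big(\operatorname{tr}M_{J_K,n}^{1/2}\big)^2\ge\{1-o(1)\}\kappa_nV_K .
$$

**Proof.** We use the moment method of Kac, Murdock and Szegő (1953). The non-zero eigenvalues $\lambda_i$ of $N=\kappa_nV_KM_{J_K,n}$ are those of the kernel $r^n$ on $L^2(\nu_n)$. Put

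$$
g(h)=(2\pi)^{-d/2}e^{-|h|^2/8},\qquad\hat g(\omega)=\int e^{-i\omega'h}g(h)\,dh=2^de^{-2|\omega|^2}.
$$

Substitute $\tilde\theta=\theta+F(\theta)^{-1/2}h/\sqrt n$. Schur's test, (12) and (13) give

$$
\|N\|\le\sup_{\theta\in K}\int r(\theta,\tilde\theta)^n\nu_n(d\tilde\theta)\le\int g+o(1)=2^d+o(1).
$$

This is the first assertion. Next, for an integer $l\geq1$,

$$
\operatorname{tr}N^l=\int r(\theta_1,\theta_2)^n\cdots r(\theta_l,\theta_1)^n\,\nu_n(d\theta_1)\cdots\nu_n(d\theta_l).
$$

Make the same substitution for $\theta_2,\ldots,\theta_l$ about $\theta_1$. Almost every $\theta_1$ is a Lebesgue density point of $K$, and there the rescaled indicator of $K$ tends to 1 locally in measure. By (12), with domination supplied by (13),

$$
\frac{\operatorname{tr}N^l}{\kappa_nV_K}\to(2\pi)^{d/2}g^{*l}(0)=(2\pi)^{-d/2}\int\hat g^{\,l}.
$$

The probability measures $\sigma_n=(\kappa_nV_K)^{-1}\sum\lambda_i\delta_{\lambda_i}$ thus have uniformly bounded supports and convergent moments. They converge weakly to the law of $\hat g(\omega)$ when $\omega$ has density $(2\pi)^{-d/2}\hat g$. Since $t^{-1/2}$ is non-negative and lower semicontinuous on $[0,\infty)$,

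$$
\liminf\frac{\operatorname{tr}N^{1/2}}{\kappa_nV_K}=\liminf\int t^{-1/2}\sigma_n(dt)\ge(2\pi)^{-d/2}\int\hat g^{1/2}=1 .
$$

This is the second assertion. $\square$

Apply Proposition 3 with $A=x(K)$, where $K$ is regular and $V_K$ is close to $V$. With Proposition 2 this gives $\limsup\phi_n(T)/\kappa_n\le V$. Proposition 4 and Theorem 1 give the matching lower bound. Applying Proposition 3 again, with $A=S_n$, we obtain

$$
\phi_n(S_n)\sim\phi_n(T)\sim\kappa_nV. \tag{14}
$$

**Proposition 5.** *$\|M_{\mu_n,n}-M_{J,n}\|_1\to0$, and $\mu_n\to J$ weakly.*

**Proof.** Let $0<\varepsilon<1/2$, and take a regular $K$ with $V_K\ge(1-\varepsilon)V$. Put $A=M_{\mu_n,n}^{1/2}$ and $B=M_{J_K,n}^{1/2}$. Apply (3) to each, using the majorant of $\{x^{\otimes n}:x\in T\}$ with trace $\phi_n(T)$. By (14) and Proposition 4,

$$
\|A-B\|_1\le(\kappa_nV)^{1/2}\{(2\varepsilon)^{1/2}+o(1)\}.
$$

Since $\operatorname{tr}A^2=\operatorname{tr}B^2=1$, Proposition 4 also gives

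$$
\|A-B\|_2^2=2\operatorname{tr}B(B-A)\le2\|B\|\,\|A-B\|_1\le C_d\,\varepsilon^{1/2}+o(1),
$$

where $C_d$ depends only on $d$. Moreover, $\|A^2-B^2\|_1\le2\|A-B\|_2$ and $\|B^2-M_{J,n}\|_1\le2\varepsilon$. Letting $\varepsilon\to0$ proves the first assertion.

For the second, let $O$ be open in $T$ and let $E\subset O$ be compact. There is $c>0$ such that affinities between $E$ and $T\setminus O$ are at most $e^{-c}$. Put

$$
N=\int_Ex^{\otimes n}(x^{\otimes n})'\,J(dx),\qquad t=e^{-cn},
$$

and let $P$ project onto the eigenvectors of $N$ with eigenvalues at least $t$. Then

$$
\operatorname{tr}N(I-P)\le t^{1/2}\operatorname{tr}N^{1/2}\le\{t\phi_n(T)\}^{1/2}\to0 .
$$

As $P\preceq N/t$, every $x\in T\setminus O$ has $\langle x^{\otimes n},Px^{\otimes n}\rangle\le e^{-2cn}/t=t$. Therefore

$$
J(E)-o(1)\le\operatorname{tr}PM_{J,n}=\operatorname{tr}PM_{\mu_n,n}+o(1)\le\mu_n(O)+o(1).
$$

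Taking the supremum over $E$ gives $\liminf\mu_n(O)\ge J(O)$, which is weak convergence. $\square$

**Proposition 6.** *$\int|q_n-\kappa_nVf_J^n|=o(\kappa_n)$.*

**Proof.** We use Le Cam's expansion in the following form [van der Vaart and Wellner (1996), Lemma 3.10.11]. If densities $f_n$ satisfy $\sqrt n(f_n^{1/2}-f^{1/2})\to\frac12\ell f^{1/2}$ in $L^2$, then $\int\ell f=0$ and, for a sample $Y_1,\ldots,Y_n$ from $f$,

$$
\sum_i\log\frac{f_n}{f}(Y_i)=n^{-1/2}\sum_i\ell(Y_i)-\tfrac12\int\ell^2f+o_P(1).
$$

Let $K$ be regular and put $b_n=\int f^n_\theta\,\nu_n(d\theta)$, where $f^n_\theta=f^n_{x_\theta}$. Fix a density point $\theta$ of $K$ and sample from it. Every $h$ is a limit of vectors $h_n$ with $\theta+h_n/\sqrt n\in K$. So all directional derivatives of $x$ at $\theta$ are non-negative, and hence zero, on $\{x_\theta=0\}$. The expansion therefore applies along such sequences.

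Put $L_n(h)=f^n_{\theta+h/\sqrt n}/f^n_\theta$ if $\theta+h/\sqrt n\in K$, and $L_n(h)=0$ otherwise. With $h_n$ as above, $L_n(h_n)=G_n(h)+o_P(1)$, where

$$
G_n(h)=\exp\{h'\Delta_n-\tfrac12h'F(\theta)h\}
$$

and $\Delta_n$ converges in law to $N(0,F(\theta))$. Put

$$
G_n^*=\max_hG_n(h)=(2\pi)^{-d/2}j(\theta)\int G_n(h)\,dh\ \ge1 .
$$

Since $\Delta_n$ is tight, considering finitely many values of $h$ gives

$$
q_n/f_\theta^n\ge G_n^*-o_P(1). \tag{15}
$$

We next bound

$$
b_n/f_\theta^n=(2\pi)^{-d/2}\int L_n(h)\,j(\theta+h/\sqrt n)\,dh .
$$

Fix $h$. Along any subsequence with $\theta+h/\sqrt n\in K$, the variables $L_n(h)$ have mean at most 1 and converge in law to a variable of mean 1. They are therefore uniformly integrable, and $E\{L_n(h)-G_n(h)\}_+\to0$. By dominated convergence, any bounded set of $h$ contributes at most $G_n^*+o_P(1)$ to $b_n/f^n_\theta$.

We treat the tail in the manner of Ibragimov and Has'minskii (1981). Let $Q$ be a unit lattice cube in the variable $h$ on which $L_n$ is not identically zero. For large $n$, Proposition 1 and (8) give a variable $U\geq0$ with $EU\le C$ and $L_n(h)\le U$ almost surely for each $h\in Q$. Hölder's inequality and (13) give

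$$
E\Big(\int_QL_n\Big)^{2/3}\le(EU)^{1/3}\Big(\int_QEL_n^{1/2}\Big)^{2/3}\le C\exp\{-\tfrac23c\operatorname{dist}(0,Q)^2\}.
$$

These bounds are summable over $Q$, and $t^{2/3}$ is subadditive. Hence the contribution from outside a large bounded set is small in probability, uniformly in large $n$. It follows that

$$
b_n/f_\theta^n\le G_n^*+o_P(1). \tag{16}
$$

By (15) and (16), $\min(1,q_n/b_n)\to1$ in probability for almost every $\theta\in K$. Dominated convergence gives

$$
\int\min(q_n,b_n)=\int E_\theta\min(1,q_n/b_n)\,\nu_n(d\theta)=\{1-o(1)\}\kappa_nV_K .
$$

Now $b_n\le\kappa_nVf_J^n$, and $V_K$ can be arbitrarily close to $V$. Therefore

$$
\int\min(q_n,\kappa_nVf_J^n)\ge\{1-o(1)\}\kappa_nV .
$$

By (8) and (14), $\int q_n\le\{1+o(1)\}\kappa_nV$. The identity $|a-b|=a+b-2\min(a,b)$ finishes the proof. $\square$

Proposition 6 implies $Z_n\sim\kappa_nV$, which with (14) is part (i) of Theorem 3. Part (ii) and the first assertion of (iii) are Proposition 5. The remaining assertions of (iii) follow from (7) and Proposition 6.

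## REFERENCES

Balasubramanian, V. (1997). Statistical inference, Occam's razor, and statistical mechanics on the space of probability distributions. *Neural Comput.* **9** 349–368.

Belavkin, V. P. (1975). Optimal multiple quantum statistical hypothesis testing. *Stochastics* **1** 315–345.

Berriaud, D., Wangsutthitham, S. and Wattenhofer, R. (2026). Breaking the illusion of artificial consensus: clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024.

Berriaud, D. and Wattenhofer, R. (2025). Clone-robust weights in metric spaces: handling redundancy bias in benchmark aggregation. arXiv:2502.03576.

Clarke, B. S. and Barron, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41** 37–60.

Garthwaite, P. H., Critchley, F. and Mubwandarikwa, E. Orthogonalization of vectors with minimal adjustment. Manuscript, The Open University.

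Garthwaite, P. H. and Mubwandarikwa, E. (2010). Selection of weights for weighted model averaging. *Aust. N. Z. J. Stat.* **52** 363–382.

George, E. I. (1999). Discussion of "Bayesian model averaging and model search strategies" by M. Clyde. In *Bayesian Statistics 6*. Oxford Univ. Press.

George, E. I. (2010). Dilution priors: compensating for model space redundancy. *IMS Collections* **6** 158–165.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1997). Non-informative priors via sieves and packing numbers. In *Advances in Statistical Decision Theory and Applications*. Birkhäuser.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Hardin, D. P. and Saff, E. B. (2005). Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. *Adv. Math.* **193** 174–204.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

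Ishiki, Y. (2026). The topology of Gromov–Hausdorff space. arXiv:2609.09639.

Kac, M., Murdock, W. L. and Szegő, G. (1953). On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* **2** 849–879.

Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. Amer. Math. Soc.* **121** 113–123.

Leinster, T. and Roff, E. (2021). The maximum entropy of a metric space. *Q. J. Math.* **72** 1271–1309.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. Preprint.

Petz, D. (1986). Quasi-entropies for finite quantum systems. *Rep. Math. Phys.* **23** 57–65.

Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory* **42** 40–47.

Scholl, H. R. (1998). Shannon optimal priors on independent identically distributed statistical experiments converge weakly to Jeffreys' prior. *Test* **7** 75–94.

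Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Takeuchi, J. and Barron, A. R. (2024). Asymptotically minimax regret by Bayes mixtures. Preprint.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge Univ. Press.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

Yuen, H. P., Kennedy, R. S. and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory* **21** 125–134.
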